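\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathrm{H}_d}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{Quantum Random Access Codes Near the Existence Threshold: Converses and Optimal Worst-Case Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without shared randomness or entanglement, a quantum random access code (QRAC) can store $L$ bits in $k$ qubits with positive worst-case bias exactly when $L<4^k$. We study how the optimal bias vanishes at this threshold. Write $L=4^k-r$. First, if $k\to\infty$ and $1\le r=o(2^k/k^2)$, the optimal bias is $(\sqrt{\pi/2}+o(1))\,2^{-3k/2}$. It is attained by randomly rotated Pauli measurements. Thus Liab{\o}tr{\o}'s Pauli code, whose classical version Kondo et al.\ proved optimal at the classical threshold, misses the quantum optimum by exactly the factor $\sqrt{\pi/2}$ in the limit. Second, for all $4^k/2\le L<4^k$, the optimal bias is $\sqrt{2^k+r}/L$ up to universal constants, and explicit codes attain this order. Giving up input bits therefore has no effect on the order of the bias until about $2^k$ of them have been removed. Our converses hold for arbitrary measurements. They improve the previous bound $O(L^{-1/2})$ by a factor of up to order $L^{1/4}$, and for $k\ge7$ they exclude a value that Liab{\o}tr{\o} conjectured to be attainable.
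\end{abstract}

\section{Introduction}

\begin{table*}[t]
\centering
\caption{Previous bounds on the optimal worst-case bias of $(L,k)$-(Q)RACs. C and Q stand for classical and quantum, and $d=2^k$.}
\label{tab:known}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllc}
\toprule
Type & Range & Bias & Reference\\
\midrule
C & $L=d-1$ & $1/L$ & \cite{kondo}\\
Q & $L<d^2$ & $\ge 1/\sqrt{(d-1)L}$ & \cite{liabotro}\\
Q & all $L$ & $O(\sqrt{k/L})$ & \cite{nayak}\\
Q & all $L$ & $\le\sqrt{d/(2L)}$ & \cite{mancinska}\\
Q & $L\ge d-1$ & $O(1/\sqrt L)$ & \cite{hrs,akbas}\\
\bottomrule
\end{tabular}
\end{table*}

\begin{table*}[t]
\centering
\caption{Bounds on the optimal worst-case bias of QRACs obtained here, with $d=2^k$ and $L=d^2-r$.}
\label{tab:new}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Range & Bias & Status & Ref.\\
\midrule
$r=1$ & $\le 2^d\big/\big(L\binom{d}{d/2}\big)$ & Valid for every $k$ & Thm.~\ref{thm:end}\\
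$1\le r=o(d/k^2)$, $k\to\infty$ & $(\sqrt{\pi/2}+o(1))\,d^{-3/2}$ & Optimal, including the constant & Thms.~\ref{thm:rot}, \ref{thm:flat}\\
$r\ge dm$, $m\le d/2$ a power of two & $\ge1/\sqrt{(d/m-1)L}$ & Explicit code & Thm.~\ref{thm:block}\\
$d-1\le L<d^2$ & $\Theta\big(\sqrt{(d+r)/(d^2L)}\big)$ & Optimal up to universal constants & Thms.~\ref{thm:window}, \ref{thm:order}\\
\bottomrule
\end{tabular}
\end{table*}

In an $(L,k)$ random access code (RAC), a sender compresses $L$ bits into $k$ bits, and a receiver then tries to read one input bit of its choice~\cite{antv}. If the message consists of $k$ qubits, one speaks of a QRAC. A code has worst-case bias $\beta$ if its smallest success probability, over all inputs and positions, is $(1+\beta)/2$. We denote the largest worst-case bias of an $(L,k)$-QRAC by $\beta^*(L,k)$, and we put $d=2^k$. The parties share neither randomness nor entanglement.

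In this model there are sharp existence thresholds. A positive bias is possible classically if and only if $L<d$, and with qubits if and only if $L<d^2$~\cite{hayashi,iwama}. Liab{\o}tr{\o}~\cite{liabotro} gave one construction that reaches both thresholds. It uses diagonal Pauli operators in the first case and all Pauli operators in the second, and in both cases its bias is
\begin{equation}
\label{eq:liab}
\frac{1}{\sqrt{(d-1)L}}.
\end{equation}
For $L=d^2-1$, he also conjectured that the larger bias
\begin{equation}
\label{eq:liabconj}
\frac{1}{(1+\sqrt3)^k-1}
\end{equation}
is attainable when $k\ge2$.

Kondo et al.~\cite{kondo} recently described worst-case RACs in terms of polytopes that lie between two concentric cubes. At the classical threshold $L=d-1$, the polytope must be a simplex. From this they deduced that \eqref{eq:liab}, which then equals $1/L$, is exactly optimal. They also gave a $(d-1,k)$-QRAC with bias $1/\sqrt L$.

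We next recall the quantum converses. Nayak's entropy bound~\cite{nayak} gives $\beta^*=O(\sqrt{k/L})$, and Man\v{c}inska and Storgaard~\cite{mancinska} proved $\beta^*\le\sqrt{d/(2L)}$. Hopkins, Raghavendra and Shetty~\cite{hrs} related private-coin QRACs to matrix discrepancy. Through this relation, the Matrix Spencer theorem of Akbas and Sra~\cite{akbas} yields
\begin{equation}
\label{eq:ms}
\beta^*(L,k)\le \frac{C}{\sqrt L}\qquad(L\ge d-1)
\end{equation}
with a universal constant $C$. For $L$ of order $d^2$, this is already covered by~\cite{hrs}. Other recent work has determined average-case quantum optima for $k=L-1$ and $k=L-2$~\cite{tan}, and the leading term of the classical worst-case bias for $k\sim\alpha\log_2L$ with $\alpha>1$~\cite{liu}. Table~\ref{tab:known} lists the bounds that are relevant here.

None of these upper bounds detects the quantum threshold. At $L=d^2-1$ they leave $\beta^*$ anywhere between the orders $L^{-3/4}$ and $L^{-1/2}$. The classical theorem of~\cite{kondo} thus suggests two questions:
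\begin{enumerate}
\item Is the code \eqref{eq:liab} also optimal at the quantum threshold?
\item How much bias is gained by stepping back from that threshold to $L=d^2-r$?
\end{enumerate}

Our results, collected in Table~\ref{tab:new}, are the following.
\begin{enumerate}
\item For $r=1$ and every $k$, no QRAC exceeds \eqref{eq:liab} by a factor $\sqrt{\pi/2}$ or more (Theorem~\ref{thm:end}). In particular, \eqref{eq:liabconj} is unattainable for $k\ge7$ (Corollary~\ref{cor:conj}).
\item As $k\to\infty$, the factor $\sqrt{\pi/2}$ is attained by a random construction (Theorem~\ref{thm:rot}).
\item If $k\to\infty$ and $1\le r=o(d/k^2)$, then $\beta^*=(\sqrt{\pi/2}+o(1))d^{-3/2}$. Removing this many bits does not even change the leading constant (Theorem~\ref{thm:flat}).
\item For $d^2/2\le L<d^2$, we have $\beta^*=\Theta(\sqrt{d+r}/L)$. The lower bound comes from explicit codes (Theorem~\ref{thm:block}). The upper bound is Theorem~\ref{thm:window} when $d+r\le d^2/128$, and \eqref{eq:ms} otherwise. The same results give the order of $\beta^*$ for all $d-1\le L<d^2$ (Theorem~\ref{thm:order}).
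\end{enumerate}

The closest geometric result that we know is due to Tikhomirov~\cite{tikhomirov}: for $1\le r\le n$, a polytope in $\mathbb R^n$ with $n+r$ vertices has distance at least $cn/\sqrt r$ from the Euclidean ball. In our problem, the ball is replaced by a cube and the polytope by a linear image of the quantum state space. The square root persists, but $r$ becomes $d+r$.

Several of our tools have known origins. The constant in Lemma~\ref{lem:quad} is that of the complex matrix cube problem, studied by Bluhm and Nechita~\cite{bluhm} following Ben-Tal and Nemirovski~\cite{bental}. The random rotations in Theorem~\ref{thm:rot} are in the tradition of~\cite{flm}. Lemma~\ref{lem:lewis} is a variant of Lewis' change of density~\cite{lewis}, whose matrix versions go back to~\cite{tomczak}. Lemma~\ref{lem:curv} adapts the second-order analysis of low-rank semidefinite programs~\cite{burer,mei}.

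\section{Definition}

\subsection{QRACs and their worst-case bias}

\begin{definition}
Let $[L]=\{0,\dots,L-1\}$. An $(L,k)$-QRAC consists of density matrices $\rho(\mathbf b)$ on $\mathbb C^d$, for $\mathbf b\in\{0,1\}^L$, and POVMs $\{E_i^0,E_i^1\}$, for $i\in[L]$. Its observables are $B_i=E_i^0-E_i^1$, and its worst-case bias is
\begin{equation}
\beta=\min_{\mathbf b,i}\,(-1)^{b_i}\tr\big(\rho(\mathbf b)B_i\big).
\end{equation}
\end{definition}

The possible observables are exactly the Hermitian matrices of operator norm at most one. Fixing some input bits shows that $\beta^*(L,k)$ is nonincreasing in $L$.

\subsection{Norms and notation}

The real space $\Herm$ of Hermitian $d\times d$ matrices has dimension $d^2$ and inner product $\tr(XY)$. We write $\|X\|$, $\|X\|_\Fr$ and $\|X\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $|v|$ for the Euclidean norm of a vector. Subspaces and codimensions are real. For $\mathbf a\in\mathbb R^L$, we put $B(\mathbf a)=\sum_ia_iB_i$. A standard Gaussian vector $\psi\in\mathbb C^d$ is circularly symmetric with $\E\psi\psi^\dagger=\I$.

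\subsection{Dual formulation}

The next lemma is the quantum form of the cube containment in~\cite{kondo}; see also~\cite{hrs,liu}.

\begin{lemma}
\label{lem:dual}
Let $\beta>0$. Observables $B_i$ admit an encoding with worst-case bias at least $\beta$ if and only if
\begin{equation}
\label{eq:dual}
\lambda_{\max}\big(B(\mathbf a)\big)\ge\beta\|\mathbf a\|_1\quad\text{for all }\mathbf a\in\mathbb R^L.
\end{equation}
\end{lemma}
\begin{proof}
Given an encoding, choose $\mathbf b$ with $(-1)^{b_i}a_i=|a_i|$ for all $i$. Then $\tr(\rho(\mathbf b)B(\mathbf a))\ge\beta\|\mathbf a\|_1$. Conversely, the left-hand side of \eqref{eq:dual} is the support function of the compact convex set $\{(\tr\rho B_i)_i:\rho\text{ a state}\}$. Under \eqref{eq:dual}, this set contains $[-\beta,\beta]^L$, and the vertices of that cube supply the states.
\end{proof}

In each converse below, we fix a code with bias $\beta>0$. Applying \eqref{eq:dual} to $\pm\mathbf a$ shows that $\I,B_0,\dots,B_{L-1}$ are linearly independent. Hence
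\begin{equation}
V=\operatorname{span}\{B_i:i\in[L]\}
\end{equation}
has codimension $r=d^2-L$ in $\Herm$. Let $\mathbf a(X)$ be the coefficient vector of $X\in V$. For real $t$, Eq.~\eqref{eq:dual} gives
\begin{equation}
\label{eq:key}
X\in V,\ \ X\succeq-t\I\quad\Longrightarrow\quad\beta\|\mathbf a(X)\|_1\le t.
\end{equation}
Our task is therefore to find a matrix in $V$ with large coefficients whose negative eigenvalues are all small.

\section{Optimal quantum random access codes}

We treat the threshold $r=1$ first, then the range in which the leading constant is unchanged, and finally general $r$.

\subsection{Asymptotically Optimal $(4^k-1,k)$-QRAC}

Put $\theta_d=2^{-d}\binom{d}{d/2}$. Wallis' inequalities give
\begin{equation}
\label{eq:wallis}
\sqrt{\frac{2}{\pi(d+1)}}<\theta_d<\sqrt{\frac{2}{\pi d}}.
\end{equation}

\begin{lemma}[cf.~\cite{bluhm}]
\label{lem:quad}
If $A\in\Herm$ is traceless and $\psi$ is standard Gaussian, then $\E|\psi^\dagger A\psi|\ge\theta_d\|A\|_{\rm tr}$.
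\end{lemma}
\begin{proof}
Normalize $\|A\|_{\rm tr}=1$. The form is distributed as $\sum_j\lambda_j\xi_j$, where the $\lambda_j$ are the eigenvalues of $A$ and the $\xi_j$ are independent standard exponential variables. Its expected modulus is convex and permutation invariant in $(\lambda_j)$. It therefore does not increase if we replace the $p$ positive eigenvalues by their mean $1/(2p)$, and the other $q=d-p$ by their mean $-1/(2q)$. The sum then equals
\begin{equation}
\frac{d}{2pq}\,\Gamma\,\Big(Z-\frac pd\Big),
\end{equation}
where $\Gamma=\sum_j\xi_j$ has mean $d$ and is independent of $Z\sim\mathrm{Beta}(p,q)$. The mean absolute deviation of $Z$ is
\begin{equation}
\frac{2p^pq^q\,(d-1)!}{(p-1)!\,(q-1)!\,d^{d+1}}.
\end{equation}
So the expected modulus is $h(p)h(q)/h(d)$, where $h(p)=p^p/p!$. The ratio $h(p+1)/h(p)=(1+1/p)^p$ is increasing. Hence the minimum is at $p=q=d/2$, where the value is $\theta_d$.
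\end{proof}

\begin{theorem}
\label{thm:end}
For every $k\ge1$ and $L=d^2-1$,
\begin{equation}
\beta^*(L,k)\le\frac{1}{L\theta_d}<\sqrt{\frac\pi2}\cdot\frac{1}{\sqrt{(d-1)L}}.
\end{equation}
\end{theorem}
\begin{proof}
Here $\I$ and the $B_i$ form a basis of $\Herm$. In terms of the dual basis,
\begin{equation}
X=\tr(\sigma X)\,\I+\sum_i\tr(A_iX)\,B_i\qquad(X\in\Herm).
\end{equation}
We have $\tr\sigma=1$ and $\tr A_i=0$. Also $\tr(A_iB_i)=1$, so $\|A_i\|_{\rm tr}\ge1$. Applying \eqref{eq:key} to $\psi\psi^\dagger-(\psi^\dagger\sigma\psi)\I\in V$ gives
\begin{equation}
\beta\sum_i|\psi^\dagger A_i\psi|\le\psi^\dagger\sigma\psi.
\end{equation}
Take expectations over a standard Gaussian $\psi$. Lemma~\ref{lem:quad} yields $\beta L\theta_d\le1$. The second inequality follows from \eqref{eq:wallis} and $L=(d-1)(d+1)$.
\end{proof}

\begin{corollary}
\label{cor:conj}
For $k\ge7$, no $(4^k-1,k)$-QRAC has the worst-case bias \eqref{eq:liabconj}.
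\end{corollary}
\begin{proof}
Since $\sqrt{(d-1)L}\ge(1-2^{-k})2^{3k/2}$, it suffices to show that
\begin{equation}
(1-2^{-k})\Big(\frac{2\sqrt2}{1+\sqrt3}\Big)^k>\sqrt{\frac\pi2}=1.253\ldots.
\end{equation}
The left-hand side increases with $k$ and exceeds $1.26$ at $k=7$.
\end{proof}

The bound \eqref{eq:liab} is tight for a given orthogonal family of observables only if some state has expectation values of equal modulus on all of them. We now rotate the Pauli operators so that the expectation values of every state have at most the $\ell_1$ norm of a typical Gaussian vector. Rotating within anticommuting groups preserves the operator norm.

\begin{theorem}
\label{thm:rot}
As $k\to\infty$,
\begin{equation}
\beta^*(4^k-1,k)\ge\big(\sqrt{\pi/2}-o(1)\big)\,d^{-3/2}.
\end{equation}
\end{theorem}
\begin{proof}
Fix an integer $s\ge2$ and $\epsilon\in(0,1)$.

\emph{Anticommuting groups.} The $d^2\times d^2$ matrix of commutation signs of the Pauli operators is a Hadamard matrix, so its norm is $d$. For a set $\mathcal T$ of Pauli operators, the signs over $\mathcal T\times\mathcal T$ thus sum to at most $d|\mathcal T|$. If $|\mathcal T|\ge3d$, it follows that some member anticommutes with at least a third of $\mathcal T$. By iteration, any $3^sd$ Pauli operators include $s$ that anticommute pairwise. We can therefore split the $L$ nonidentity Pauli operators into such groups $(P_{g,1},\dots,P_{g,s})$ and a remainder of size less than $3^sd$.

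Choose independent Haar-random matrices $O_g\in O(s)$, and replace $P_{g,l}$ by $\sum_t(O_g)_{lt}P_{g,t}$. Leave the remainder unchanged. The resulting observables satisfy
\begin{equation}
B_i^2=\I,\qquad\tr B_i=0,\qquad\tr(B_iB_j)=d\,\delta_{ij}.
\end{equation}

\emph{Reduction to pure states.} For a unit vector $\phi$, put $F(\phi)=\sum_i|\phi^\dagger B_i\phi|$. Let $\mathbf a\ne0$ and $\lambda=\lambda_{\max}(B(\mathbf a))>0$. Then $\rho=(\I-B(\mathbf a)/\lambda)/d$ is a state with $\tr\rho B_i=-a_i/\lambda$. By convexity, $\|\mathbf a\|_1/\lambda\le\max F$. Lemma~\ref{lem:dual} now provides a code with bias at least $1/\max F$.

\emph{Concentration.} Fix $\phi$, and let $v_g=(\phi^\dagger P_{g,t}\phi)_t\in\mathbb R^s$. The squared expectation values of all nonidentity Pauli operators sum to $d-1$. Hence the remainder contributes at most $3^{s/2}d$ to $F(\phi)$.

Group $g$ contributes $\|O_gv_g\|_1$, which lies in $[0,\sqrt s|v_g|]$ and has mean $c_s\sqrt s|v_g|$. Here $c_s=\sqrt s\,\E|u_1|$ for a uniform unit vector $u\in\mathbb R^s$. Cauchy--Schwarz gives $\sum_g\sqrt s|v_g|\le d^{3/2}$. By Hoeffding's inequality,
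\begin{equation}
\Pr\Big(\sum_g\|O_gv_g\|_1>(c_s+\epsilon)d^{3/2}\Big)\le e^{-2\epsilon^2d^2/s}.
\end{equation}
For all choices of the $O_g$,
\begin{align}
|F(\phi)-F(\phi')|&\le\sqrt{Ld}\,\|\phi\phi^\dagger-\phi'\phi'^\dagger\|_\Fr\notag\\
&\le2d^{3/2}|\phi-\phi'|.
\end{align}
The unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^{2d}$. For large $d$, a union bound thus gives rotations with $\max F\le(c_s+4\epsilon)d^{3/2}$. Finally, let $\epsilon\to0$ and $s\to\infty$, and use $c_s\to\sqrt{2/\pi}$.
\end{proof}

Together with~\cite{kondo}, these theorems give the exact asymptotic gap between two memories that have the same existence threshold.

\begin{corollary}
For $L=4^k-1$ and $k\to\infty$, the optimal worst-case bias with $k$ qubits is $(\sqrt{\pi/2}+o(1))L^{1/4}$ times that with $2k$ classical bits.
\end{corollary}
\begin{proof}
The classical optimum is $1/L$~\cite{kondo}. The quantum optimum is $(\sqrt{\pi/2}+o(1))L^{-3/4}$ by Theorems~\ref{thm:end} and~\ref{thm:rot}.
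\end{proof}

\subsection{Asymptotically Optimal $(4^k-r,k)$-QRAC for Small $r$}

For $r>1$, subtracting a multiple of $\I$ no longer moves $\psi\psi^\dagger$ into $V$. We need a linear correction whose operator norm is small. The orthogonal projection need not have this property, because $V^\perp$ may contain matrices of low rank. The next lemma supplies a suitable oblique projection.

\begin{lemma}
\label{lem:lewis}
Let $\mathcal W\subset\Herm$ be a subspace of dimension $r\ge1$. There are a matrix $M\succ0$ with $\tr M=2r$, a basis $W_1,\dots,W_r$ of $\mathcal W$, and $R_1,\dots,R_r\in\Herm$ such that
\begin{gather}
W_j=\tfrac12(MR_j+R_jM),\qquad\tr(W_jR_l)=\delta_{jl},\\
\sum_jR_j^2\preceq\I.
\end{gather}
\end{lemma}
\begin{proof}
For $M\succ0$, the map $\mathcal J_M(R)=\frac12(MR+RM)$ is positive definite on $\Herm$ and has norm $\|M\|$. Let $G(M)$ be the Gram matrix of a fixed basis of $\mathcal W$ for the inner product $\tr(W\mathcal J_M^{-1}W')$. Consider
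\begin{equation}
\ln\det G(M)+\tr M-\frac rd\ln\det M.
\end{equation}
Since $G(M)\succeq G(\I)/\tr M$, this function tends to $+\infty$ as $\tr M\to\infty$ or $\lambda_{\min}(M)\to0$. So it has a minimizer $M\succ0$.

Take a basis $(W_j)$ that is orthonormal for the inner product at $M$, and put $R_j=\mathcal J_M^{-1}W_j$. The derivative of $\ln\det G$ in a direction $H$ is $-\sum_j\tr(HR_j^2)$. Stationarity therefore reads
\begin{equation}
\sum_jR_j^2=\I-\frac rdM^{-1}\preceq\I.
\end{equation}
Multiply by $M$ and take the trace. Since $\tr(MR_j^2)=\tr(W_jR_j)=1$, we obtain $r=\tr M-r$.
\end{proof}

We use the following bound~\cite[Theorem~4.1.1]{tropp}. If a $d_1\times d_2$ matrix $Z$ is a linear combination of fixed matrices with independent standard real Gaussian coefficients, then
\begin{equation}
\label{eq:tropp}
\E\|Z\|\le\sqrt{2v\ln(d_1+d_2)},
\end{equation}
where $v=\max\{\|\E ZZ^\dagger\|,\|\E Z^\dagger Z\|\}$.

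\begin{lemma}
\label{lem:chaos}
Let $0<\tau\le1/4$, and let $C_j,R_j\in\Herm$ for $1\le j\le r$. Suppose that the $C_j$ are traceless, that their Gram matrix $(\tr C_jC_l)_{j,l}$ has norm at most $\tau$, and that
\begin{equation}
\sum_jC_j^2\preceq4\tau^2\I,\qquad\sum_jR_j^2\preceq\I.
\end{equation}
For standard Gaussian $\psi$, the matrix $\Delta(\psi)=\sum_j(\psi^\dagger C_j\psi)R_j$ satisfies
\begin{equation}
\E\|\Delta(\psi)\|\le6\sqrt\tau\,\ln(2d).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi'$ be an independent copy of $\psi$. The vectors $\phi=(\psi+\psi')/\sqrt2$ and $\chi=(\psi-\psi')/\sqrt2$ are independent and standard Gaussian. Since $\E\Delta=0$, Jensen's inequality gives $\E\|\Delta\|\le\E\|Z\|$, where
\begin{equation}
Z=\Delta(\psi)-\Delta(\psi')=\sum_j2\operatorname{Re}(\chi^\dagger C_j\phi)\,R_j.
\end{equation}
Given $\phi$, the matrix $Z$ is a Gaussian series with $\E_\chi Z^2=T^\dagger T+T'^\dagger T'$. Here $T$ and $T'$ are the $d^2\times d$ matrices
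\begin{equation}
T=\sum_j(C_j\phi)\otimes R_j,\qquad T'=\sum_j\overline{C_j\phi}\otimes R_j.
\end{equation}
By \eqref{eq:tropp},
\begin{equation}
\label{eq:chaos1}
\E\|Z\|\le\sqrt{2\ln(2d)}\;\E\big(\|T\|+\|T'\|\big).
\end{equation}
In turn, $T$ is a Gaussian series in the real and imaginary parts of $\phi$, with
\begin{align}
\E T^\dagger T&=\sum_{j,l}\tr(C_jC_l)R_jR_l\preceq\tau\I,\\
\E TT^\dagger&=\Big(\sum_jC_j\otimes R_j\Big)^2\preceq4\tau^2\I\preceq\tau\I.
\end{align}
The second line uses the operator Cauchy--Schwarz inequality
\begin{equation}
\Big\|\sum_jC_j\otimes R_j\Big\|^2\le\Big\|\sum_jC_j^2\Big\|\,\Big\|\sum_jR_j^2\Big\|.
\end{equation}
Hence \eqref{eq:tropp} gives $\E\|T\|\le\sqrt{4\tau\ln(2d)}$. The same bound holds for $T'$, because the $\overline{C_j}$ satisfy the same hypotheses. Substituting into \eqref{eq:chaos1} proves the claim, as $4\sqrt2<6$.
\end{proof}

\begin{theorem}
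\label{thm:flat}
If $k\to\infty$ and $1\le r=o(2^k/k^2)$, then
\begin{equation}
\beta^*(4^k-r,k)=\big(\sqrt{\pi/2}+o(1)\big)\,2^{-3k/2}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:rot} and monotonicity in $L$.

For the upper bound, apply Lemma~\ref{lem:lewis} to $\mathcal W=V^\perp$. The map
\begin{equation}
\mathcal Q(X)=X-\sum_j\tr(W_jX)R_j
\end{equation}
is a linear projection of $\Herm$ onto $V$. Define $A_i\in\Herm$ by $a_i(\mathcal QX)=\tr(A_iX)$. Put
\begin{equation}
\tau=\frac{\sqrt{r/d}}{\ln(2d)}.
\end{equation}
The assumption on $r$ gives $\sqrt\tau\ln(2d)\to0$ and $r/(\tau d)\to0$. We take $k$ so large that $\tau\le1/4$ and $r\le d$.

Let $\Pi$ be the spectral projection of $M$ for the interval $(0,\tau]$, and let $n$ be its rank. Then $n\ge d-2r/\tau=(1-o(1))d$. The map
\begin{equation}
\mathcal P(X)=\Pi X\Pi-\frac{\tr(\Pi X)}{n}\,\Pi
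\end{equation}
is an orthogonal projection of rank $n^2-1$ on $\Herm$, and its values are traceless. Put $C_j=\mathcal P(W_j)$.

\emph{The hypotheses of Lemma~\ref{lem:chaos}.} For $u\in\mathbb R^r$, let $W=\sum_ju_jW_j$ and $R=\sum_ju_jR_j$. In an eigenbasis of $M$, with eigenvalues $\mu_x$, we have $W_{xy}=\frac12(\mu_x+\mu_y)R_{xy}$. Therefore
\begin{equation}
\label{eq:gram}
\Big\|\sum_ju_jC_j\Big\|_\Fr^2\le\|\Pi W\Pi\|_\Fr^2\le\tau\tr(WR)=\tau|u|^2.
\end{equation}
Next, let $C_j'=\Pi W_j\Pi=\frac12(M\Pi R_j\Pi+\Pi R_jM\Pi)$. From $\|M\Pi\|\le\tau$ and $\sum_jR_j^2\preceq\I$, the triangle inequality gives $\sum_j|C'_jv|^2\le\tau^2|v|^2$ for all $v$. It follows that
\begin{equation}
\sum_j\Big(\frac{\tr C_j'}{n}\Big)^2\le\frac1n\sum_j\tr (C_j')^2\le\tau^2.
\end{equation}
A second use of the triangle inequality gives $\sum_jC_j^2\preceq4\tau^2\I$.

\emph{The test matrix.} For standard Gaussian $\psi$, let
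\begin{equation}
X=\mathcal Q\mathcal P(\psi\psi^\dagger)=\mathcal P(\psi\psi^\dagger)-\Delta(\psi)\in V.
\end{equation}
Then $X\succeq-(|\Pi\psi|^2/n+\|\Delta(\psi)\|)\I$ and $a_i(X)=\psi^\dagger\mathcal P(A_i)\psi$. Take expectations in \eqref{eq:key}, and apply Lemmas~\ref{lem:quad} and~\ref{lem:chaos}. This gives
\begin{equation}
\label{eq:flat1}
\beta\,\theta_d\sum_i\|\mathcal P(A_i)\|_{\rm tr}\le1+6\sqrt\tau\ln(2d).
\end{equation}

\emph{The trace norms.} We have $\|\mathcal P(A_i)\|_{\rm tr}\ge\tr(A_i\mathcal P(B_i))$, and the right-hand side is the coefficient of $B_i$ in $\mathcal Q\mathcal P(B_i)$. The linear map $\mathcal Q\mathcal P$ takes its values in $V$. So these coefficients sum to its trace as an operator on $\Herm$, and
\begin{equation}
\sum_i\|\mathcal P(A_i)\|_{\rm tr}\ge n^2-1-\sum_j\tr(C_jR_j).
\end{equation}
By \eqref{eq:gram} and Cauchy--Schwarz, the last sum is at most $\sqrt{r\tau\cdot d}\le d$. Thus \eqref{eq:flat1} yields $\beta\le(1+o(1))/(\theta_dd^2)$, uniformly over all codes. Eq.~\eqref{eq:wallis} completes the proof.
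\end{proof}

\subsection{Order-Optimal $(L,k)$-QRAC}

\subsubsection{Constructing block Pauli QRACs}

Once $r$ is a multiple of $d$, the encoder can reserve whole diagonal blocks for making the state positive.

\begin{theorem}
\label{thm:block}
Let $m\le d/2$ be a power of two, and let $1\le L\le d^2-dm$. There is an explicit $(L,k)$-QRAC with worst-case bias at least
\begin{equation}
\frac{1}{\sqrt{(d/m-1)L}}.
\end{equation}
For $L=d^2-dm$, this value equals $\sqrt r/L$.
\end{theorem}
\begin{proof}
Let $n=d/m$, and write $\mathbb C^d=\mathbb C^n\otimes\mathbb C^m$. Let $\Pi_u=|u\rangle\langle u|\otimes\I$ for $u\in[n]$. Exactly $d^2-dm$ Pauli operators have a nondiagonal factor on $\mathbb C^n$, and each of them has vanishing diagonal blocks. Take $L$ of them as the $B_i$.

For an input $\mathbf b$, put
\begin{gather}
X=\sum_i(-1)^{b_i}B_i,\qquad X_{uv}=\Pi_uX\Pi_v,\\
\Omega=\sum_{u\ne v}|X_{uv}|,\qquad\rho(\mathbf b)=\frac{\Omega+X}{\tr\Omega},
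\end{gather}
where $|Y|=(Y^\dagger Y)^{1/2}$. The singular value decomposition of $X_{uv}$ shows that
\begin{equation}
|X_{uv}|+|X_{vu}|+X_{uv}+X_{vu}\succeq0.
\end{equation}
Summing over $u<v$ and using $\tr X=0$, we see that $\rho(\mathbf b)$ is a state. Since $\Omega$ is block diagonal,
\begin{equation}
(-1)^{b_i}\tr\big(\rho(\mathbf b)B_i\big)=\frac{d}{\tr\Omega}.
\end{equation}
Each of the $n(n-1)$ blocks $X_{uv}$ has rank at most $m$. Hence
\begin{equation}
\tr\Omega\le\sqrt{mn(n-1)}\,\|X\|_\Fr=d\sqrt{(n-1)L}.\qedhere
\end{equation}
\end{proof}

For $r=2d$, this code has bias at least $\sqrt2\,d^{-3/2}$, and $\sqrt2>\sqrt{\pi/2}$. The range of $r$ in Theorem~\ref{thm:flat} is therefore the largest possible up to a factor of order $k^2$.

\subsubsection{Upper bound for general $r$}

The linear correction of the previous subsection costs logarithmic factors. To avoid them, we now obtain the test matrix from an optimization problem. Let $V_0$ be the space of traceless elements of $V$. Its codimension in $\Herm$ is some $q\le r+1\le2r$. Define
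\begin{align}
\mathcal S&=\{Y\in\I+V_0:Y\succeq0\},\\
\mathcal K_m&=\{\Phi\in\mathbb C^{d\times m}:\Phi\Phi^\dagger\preceq Y\text{ for some }Y\in\mathcal S\}.
\end{align}
Every $Y\in\mathcal S$ has trace $d$.

We repeatedly use the following fact: on a Euclidean space, a positive semidefinite quadratic form of trace $t$ is at most $\kappa|\cdot|^2$ on a subspace of codimension at most $t/\kappa$. Below, $\mathrm DF$ and $\mathrm D^2F$ denote the first and second derivatives of $F$.

\begin{lemma}
\label{lem:curv}
Let $\mathcal E$ be a real subspace of $\mathbb C^{d\times m}$, and let $h,K>0$. Let $F:\mathcal E\to\mathbb R$ be smooth, with $\mathrm DF(\Phi)[\Phi]\le h$ for all $\Phi\in\mathcal K_m\cap\mathcal E$. Then there is $\Phi\in\mathcal K_m\cap\mathcal E$ such that
\begin{equation}
\mathrm D^2F(\Phi)[\Xi,\Xi]\le\frac{2Kh}{d}\|\Xi\|_\Fr^2
\end{equation}
for all $\Xi$ in a subspace of codimension at most $q+2md/K$ in $\mathcal E$.
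\end{lemma}
\begin{proof}
Let $\epsilon=h/(2d)$. Maximize $F(\Phi)+\epsilon\ln\det Z$ over the pairs $(\Phi,X)\in\mathcal E\times V_0$ for which
\begin{equation}
Z=\I+X-\Phi\Phi^\dagger\succ0.
\end{equation}
This domain is open, bounded and nonempty, and the objective tends to $-\infty$ at its boundary. A maximizer thus exists, and it has $\Phi\in\mathcal K_m$.

Put $G=\epsilon Z^{-1}$ at the maximizer. Varying $X$ shows that $G\perp V_0$. Rescaling $\Phi$ shows that $\mathrm DF(\Phi)[\Phi]=2\tr(G\Phi\Phi^\dagger)$. Consequently,
\begin{equation}
\tr G=\tr\big(G(\I+X)\big)=\epsilon d+\tfrac12\mathrm DF(\Phi)[\Phi]\le h.
\end{equation}

Let $\Xi\in\mathcal E$ satisfy $\Phi\Xi^\dagger+\Xi\Phi^\dagger\in V_0$, which imposes at most $q$ linear conditions. Along the line
\begin{equation}
t\mapsto\big(\Phi+t\Xi,\ X+t(\Phi\Xi^\dagger+\Xi\Phi^\dagger)\big),
\end{equation}
the matrix $Z$ becomes $Z-t^2\Xi\Xi^\dagger$. The second-order condition for a maximum gives
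\begin{equation}
\mathrm D^2F(\Phi)[\Xi,\Xi]\le2\tr(\Xi^\dagger G\Xi).
\end{equation}
At most $d/K$ eigenvalues of $G$ exceed $Kh/d$. Require the columns of $\Xi$ to be orthogonal to the corresponding eigenvectors. This adds at most $2md/K$ real conditions and gives the stated bound.
\end{proof}

Its first application produces an element of $\mathcal S$ with many large eigenvalues.

\begin{lemma}
\label{lem:spike}
Let $p$ be an integer with $16r/d\le p\le d/8$, and put $y=d/(32p)$. There are $Y_1\in\mathcal S$ and $U\in\mathbb C^{d\times p}$ such that $U^\dagger U=\I$ and $Y_1\succeq yUU^\dagger$.
\end{lemma}
\begin{proof}
Take $m=2p$, $\mathcal E=\mathbb C^{d\times m}$ and
\begin{equation}
F(\Phi)=\ln\det(y\I+\Phi^\dagger\Phi).
\end{equation}
Then $\mathrm DF(\Phi)[\Phi]\le2m$. Apply Lemma~\ref{lem:curv} with $h=2m$ and $K=4$. We obtain $\Phi\in\mathcal K_m$ such that $\mathrm D^2F(\Phi)[\Xi,\Xi]\le\|\Xi\|_\Fr^2/y$ on a subspace of codimension at most
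\begin{equation}
q+\frac{md}2\le\frac{9md}{16}.
\end{equation}

Suppose that exactly $\ell$ eigenvalues of $\Phi^\dagger\Phi$ are smaller than $y$. Consider the matrices $\Xi$ that satisfy $\Phi^\dagger\Xi=0$ and annihilate the eigenvectors for the other eigenvalues. They form a space of dimension at least $2(d-m)\ell\ge3d\ell/2$. Each nonzero $\Xi$ in this space has
\begin{align}
\mathrm D^2F(\Phi)[\Xi,\Xi]&=2\tr\big((y\I+\Phi^\dagger\Phi)^{-1}\Xi^\dagger\Xi\big)\notag\\
&>\|\Xi\|_\Fr^2/y.
\end{align}
The two subspaces therefore intersect trivially, and so $\ell\le3m/8\le p$. Hence $\Phi\Phi^\dagger$ has at least $p$ eigenvalues that are at least $y$. Take $p$ corresponding orthonormal eigenvectors as the columns of $U$, and take $Y_1\in\mathcal S$ with $Y_1\succeq\Phi\Phi^\dagger$.
\end{proof}

Large eigenvalues alone do not suffice, since the coefficient vector of $Y_1-\I$ might be sparse. A second application of Lemma~\ref{lem:curv} forces the coefficients to spread out.

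For this we need Lewis' theorem~\cite{lewis} in the following form. Let $\alpha_i$ be finitely many nonzero linear functionals on a real space $\mathcal E$ of dimension $D$, with trivial common kernel. Then there are an inner product $(\cdot,\cdot)$ on $\mathcal E$, with norm $|\cdot|_*$, unit vectors $u_i$, and weights $c_i>0$ such that
\begin{equation}
\label{eq:lewis}
\alpha_i(\Xi)=c_i(u_i,\Xi),\qquad\sum_ic_i(u_i,\Xi)^2=|\Xi|_*^2.
\end{equation}
Taking the trace in the second identity gives $\sum_ic_i=D$.

\begin{theorem}
\label{thm:window}
If $r\ge1$ and $d+r\le d^2/128$, then
\begin{equation}
\beta^*(d^2-r,k)\le3600\,\frac{\sqrt{d+r}}{d^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $p=\lceil16r/d\rceil$, so that $p\le16(d+r)/d\le d/8$. Take $y$, $U$ and $Y_1$ from Lemma~\ref{lem:spike}, and define
\begin{equation}
\mathcal E=\{\Xi\in\mathbb C^{d\times p}:U^\dagger\Xi=0,\ U\Xi^\dagger+\Xi U^\dagger\in V\}.
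\end{equation}
Its dimension satisfies $D\ge2p(d-p)-r\ge pd$. For $\Xi\in\mathcal E$, let $\boldsymbol\alpha(\Xi)=\mathbf a(U\Xi^\dagger+\Xi U^\dagger)$. Multiplying by $U$ on the right gives
\begin{equation}
\label{eq:recover}
\Xi=\sum_i\alpha_i(\Xi)\,B_iU.
\end{equation}

\emph{Step 1: the bias bounds $\boldsymbol\alpha$.} Let $\Xi\in\mathcal K_p\cap\mathcal E$, and choose $Y_2\in\mathcal S$ with $Y_2\succeq\Xi\Xi^\dagger$. For both signs,
\begin{multline}
Y_1+Y_2\pm\sqrt y\,(U\Xi^\dagger+\Xi U^\dagger)\\
\succeq(\sqrt y\,U\pm\Xi)(\sqrt y\,U\pm\Xi)^\dagger\succeq0.
\end{multline}
Both matrices on the left lie in $2\I+V$. By \eqref{eq:key} and the triangle inequality,
\begin{equation}
\label{eq:Lambda}
\|\boldsymbol\alpha(\Xi)\|_1\le\Lambda:=\frac{2}{\beta\sqrt y}\qquad(\Xi\in\mathcal K_p\cap\mathcal E).
\end{equation}
We shall show that $\Lambda$ is at least a constant times $d$.

\emph{Step 2: comparison of two Euclidean norms.} Discard the $\alpha_i$ that vanish on $\mathcal E$. By \eqref{eq:recover}, the others have trivial common kernel, so \eqref{eq:lewis} applies. Let $(e_j)$ be an orthonormal basis for $(\cdot,\cdot)$. The matrix with entries $\sqrt{c_i}(u_i,e_j)$ has orthonormal columns. Applying \eqref{eq:recover} to each $e_j$ therefore gives
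\begin{equation}
\sum_j\|e_j\|_\Fr^2\le\sum_ic_i\|B_iU\|_\Fr^2\le Dp.
\end{equation}
Consequently,
\begin{equation}
\label{eq:cmp}
\|\Xi\|_\Fr^2\le8p\,|\Xi|_*^2
\end{equation}
on a subspace of codimension at most $D/8$.

\emph{Step 3: a smoothed $\ell_1$ norm.} Put $s=4\Lambda/D$ and
\begin{equation}
F(\Phi)=\sum_ic_i\sqrt{s^2+(u_i,\Phi)^2}\qquad(\Phi\in\mathcal E).
\end{equation}
On $\mathcal K_p\cap\mathcal E$, we have $\mathrm DF(\Phi)[\Phi]\le\|\boldsymbol\alpha(\Phi)\|_1\le\Lambda$. Apply Lemma~\ref{lem:curv} with $m=p$, $h=\Lambda$ and $K=16$. It gives $\Phi\in\mathcal K_p\cap\mathcal E$ with
\begin{equation}
\label{eq:up}
\mathrm D^2F(\Phi)[\Xi,\Xi]\le\frac{32\Lambda}{d}\|\Xi\|_\Fr^2
\end{equation}
on a subspace of codimension at most $q+pd/8\le D/4$.

Let $J=\{i:|(u_i,\Phi)|>s\}$. By \eqref{eq:Lambda}, $\sum_{i\in J}c_i\le\Lambda/s=D/4$. So the form $\sum_{i\in J}c_i(u_i,\Xi)^2$ is at most $\frac12|\Xi|_*^2$ on a subspace of codimension at most $D/2$. The function $x\mapsto\sqrt{s^2+x^2}$ is convex, and its second derivative is at least $1/(3s)$ for $|x|\le s$. On that subspace, \eqref{eq:lewis} thus yields
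\begin{equation}
\label{eq:down}
\mathrm D^2F(\Phi)[\Xi,\Xi]\ge\frac{|\Xi|_*^2}{6s}=\frac{D}{24\Lambda}|\Xi|_*^2.
\end{equation}

\emph{Step 4: conclusion.} The codimensions in \eqref{eq:cmp}, \eqref{eq:up} and \eqref{eq:down} sum to at most $7D/8$. Hence some $\Xi\ne0$ satisfies all three inequalities, and
\begin{equation}
\frac{D}{24\Lambda}\le\frac{256\,p\Lambda}{d}.
\end{equation}
Since $D\ge pd$, we obtain $\Lambda^2\ge d^2/6144$. On the other hand, $\Lambda^2=128p/(\beta^2d)$. Therefore
\begin{equation}
\beta^2\le\frac{128\cdot6144\,p}{d^3}\le3600^2\,\frac{d+r}{d^4}.\qedhere
\end{equation}
\end{proof}

For the remaining range we use \cite[Theorem~1.2]{akbas}. It states that any $N$ real symmetric $N\times N$ matrices of norm at most one have a signed sum of norm at most $C_0\sqrt N$, where $C_0$ is universal.

\begin{theorem}
\label{thm:order}
There is a universal constant $C$ such that, for all $k\ge1$ and $d-1\le L<d^2$, with $r=d^2-L$,
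\begin{equation}
\sqrt{\frac{d+r}{3d^2L}}\le\beta^*(L,k)\le C\sqrt{\frac{d+r}{d^2L}}.
\end{equation}
\end{theorem}
\begin{proof}
If $r<d$, the lower bound follows from \eqref{eq:liab}. Otherwise, let $m$ be the largest power of two with $dm\le r$. Then $m\le d/2$ and $d+r<3dm$. Theorem~\ref{thm:block} gives a bias of at least $\sqrt{m/(dL)}$, which suffices.

If $d+r\le d^2/128$, the upper bound follows from Theorem~\ref{thm:window} and $L<d^2$. Otherwise, it suffices to verify \eqref{eq:ms}. Represent the $B_i$ as real symmetric $2d\times2d$ matrices with the same norms. Pad the matrices and the family with zeros to size $N=\max\{L,2d\}\le4L$. The cited theorem gives $\mathbf a\in\{\pm1\}^L$ with $\|B(\mathbf a)\|\le2C_0\sqrt L$. Eq.~\eqref{eq:dual} then gives $\beta\le2C_0/\sqrt L$.
\end{proof}

\section{Numerical Comparison}

Table~\ref{tab:num} evaluates the closed-form bounds at the threshold for small $k$. Theorem~\ref{thm:end} improves on \cite{nayak,mancinska} by a factor of about two at $k=2$, and by a factor of about seven at $k=4$. For $k=1$ it gives $2/3$, which is weaker than the known optimum $1/\sqrt3$. The first column of bounds is the general formula \eqref{eq:liab}, which is not always the best known code for small $k$.

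\begin{table}[ht]
\centering
\caption{Bounds on the optimal worst-case bias of $(4^k-1,k)$-QRACs, rounded to four decimals.}
\label{tab:num}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\toprule
$(L,k)$ & Lower, Eq.~\eqref{eq:liab} & Upper, Thm.~\ref{thm:end} & Upper, \cite{nayak,mancinska}\\
\midrule
$(15,2)$ & $0.1491$ & $0.1778$ & $0.3651$\\
$(63,3)$ & $0.0476$ & $0.0580$ & $0.2520$\\
$(255,4)$ & $0.0162$ & $0.0200$ & $0.1472$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined how the optimal worst-case bias of QRACs without shared resources vanishes at the existence threshold. At the classical threshold, Liab{\o}tr{\o}'s Pauli code is exactly optimal~\cite{kondo}. At the quantum threshold it has the optimal order, and its asymptotic loss is the factor $\sqrt{\pi/2}$. The leading term of the optimum is unchanged when $r=o(2^k/k^2)$. For all $r\le4^k/2$, its order is $\sqrt{2^k+r}/4^k$.

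Three questions remain open. We do not know whether Theorem~\ref{thm:flat} extends to all $r=o(2^k)$. We have not found the leading constant for larger $r$, and we did not try to optimize the constant in Theorem~\ref{thm:window}. Finally, the measurements in Theorem~\ref{thm:rot} are random, and an explicit family with the same bias would be of interest.

\end{document}
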